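# On the Asymptotic Optimality of Binary Encoding for Weighted Edge Coloring

Claude

*Autonomous unpublished manuscript*

The binary encoding of Lee models the edge $c$-colorings of an $m$-edge graph with $m\lceil\log_2 c\rceil$ 0/1 variables. We ask whether a mixed-integer formulation that supports arbitrary costs on edge–color pairs can use fewer. For every $\Delta$-regular graph with $c\ge 2\Delta$, and every bipartite one with $c\ge\Delta$, we prove that (i) a linear or semidefinite mixed 0/1 formulation of size $r$ needs $m\log_2\Delta-O(m\log\log(rm))$ 0/1 variables, (ii) if $\Delta\ge m^{\Omega(1)}$ and $r\le 2^{\Delta^\varepsilon}$ for a small constant $\varepsilon>0$, then $\Omega(m\log\Delta)$ integer variables are needed even when their range is unrestricted, and (iii) $m\log_2\Delta+O(m\log\log(mc))$ 0/1 variables suffice in polynomial size. In particular, among polynomial-size formulations of the Latin square polytope, binary encoding is optimal within a factor $1+o(1)$ for 0/1 variables and within a constant factor for general integer variables.

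*Key words:* integer programming; binary encoding; edge coloring; extended formulations; Latin squares

## 1. Introduction

Throughout, $G$ is a simple graph with $m\ge1$ edges, $c\ge2$ is an integer, and $C:=\{0,\dots,c-1\}$. Logarithms are binary, and $n:=\lceil\log c\rceil$. A *coloring* is a map $\Phi\colon E(G)\to C$ that gives different colors to adjacent edges. Its characteristic vector $\chi^\Phi\in\{0,1\}^{E(G)\times C}$ has its ones in the positions $(e,\Phi(e))$. We study

$$P(G,c):=\operatorname{conv}\{\chi^\Phi\colon \Phi\text{ is a coloring}\}.$$

For example, the vertices of $P(K_{c,c},c)$ are the Latin squares of order $c$.

Lee (2002) proposed to record the color of each edge in $n$ bits. To separate over the resulting all-different polytope, Lee and Margot (2007, Section 3) expressed these bits through continuous assignment variables. Keeping both kinds of variables gives the system

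$$y\ge 0,\qquad \sum_{a\in C}y_{ea}=1,\qquad \sum_{e\ni v}y_{ea}\le1,\qquad x_e=\sum_{a\in C}\operatorname{bits}(a)\,y_{ea}\in\{0,1\}^n. \tag{1}$$

A vertex of the cube is not a convex combination of other vertices, so the feasible $y$ are exactly the vectors $\chi^\Phi$. Thus $mn$ integer variables do the work of the usual $mc$. Our question is whether a cleverer model can reduce this number further.

We use the framework of Cevallos et al. (2018), extended to semidefinite constraints. A convex set has *size at most $r$* if it is an affine image of a set defined by linear equations and one linear matrix inequality of order $r$. This includes systems of $r$ linear inequalities in any number of variables. We always take $r\ge2$. A *formulation of size $r$ with $k$ integer variables* is a set $\mathcal R\subseteq\mathbb R^{E(G)\times C}\times\mathbb R^k$ of size at most $r$ such that

$$P(G,c)=\operatorname{conv}\bigcup_{z\in\mathbb Z^k}\mathcal R(z),\qquad\text{where }\mathcal R(z):=\{y\colon (y,z)\in\mathcal R\}.$$

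The sets $\mathcal R(z)$, $z\in\mathbb Z^k$, are the *fibers*. Each has size at most $r$. In a *0/1 formulation*, only fibers with $z\in\{0,1\}^k$ may be nonempty.

If fibers were allowed to contain only colorings, a parity argument would show that $2^k$ is at least the number of colorings (Lubin et al. 2022). Fractional points make counting alone useless. A star with $c$ edges has $c!$ colorings and needs no integer variables, and the matchings of a graph need only one per vertex (Cevallos et al. 2018).

Lower bounds on $k$ began with Hildebrand et al. (2017), who treated matchings. Cevallos et al. (2018) and Schade et al. (2023) obtained bounds that are nearly linear in the number of vertices for matchings, cuts, tours, and stable sets. They convert a formulation into an approximating linear program, at a cost exponential in $k$, and apply a lower bound for linear programs. That approach cannot reach $m\log c$ here, because $P(G,c)$ itself has size at most $c\,3^m$ (see Example 1). To our knowledge, no lower bound superlinear in $m$ was known for edge coloring.

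Call $(G,c)$ *admissible* if $G$ is $\Delta$-regular with $\Delta\ge2$, and either $c\ge2\Delta$, or $G$ is bipartite and $c\ge\Delta$. In Section 2, we bound, for every graph, the number of colorings that one fiber can contain or approximate. In Section 3, we deduce that every 0/1 formulation for an admissible pair has

$$k\ \ge\ m\log\Delta-O(m\log\log(rm)).$$

So (1) is optimal, including the leading constant, whenever $c=\Delta^{1+o(1)}$ and $\log(rm)=\Delta^{o(1)}$. In Section 4, we allow general integer variables and obtain $k=\Omega(m\log\Delta)$ for admissible pairs with $\Delta\ge m^{\Omega(1)}$ and $r\le2^{\Delta^\varepsilon}$. In Section 5, we show that $m\log\Delta$, rather than $m\log c$, is the correct leading term when colors are plentiful.

These lower bounds concern formulations that support arbitrary costs on edge–color pairs. We do not claim them for Lee's $n$-bit polytope $Q_n(G)$, which is a projection of $P(G,2^n)$.

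We close this section with some terminology. A *slot* is an edge of $G$ or a pair in $V(G)\times C$. There are $M:=m+c|V(G)|$ slots. An *option* is a pair $(e,a)\in E(G)\times C$. For $e=uv$, we identify it with the triple of slots $\{e,(u,a),(v,a)\}$. Because $G$ is simple, *two options share at most one slot*. A *partial coloring* is a set of pairwise disjoint options, and we regard a coloring as such a set. The *density* of a nonempty set $T$ of options is $|T|/|\bigcup T|$. Its *conflict graph* has vertex set $T$, with two options adjacent if they intersect. We write $\operatorname{STAB}(F)$ for the stable set polytope of a graph $F$. Constants in $O(\cdot)$ are absolute.

## 2. Colorings in a Single Fiber

Both of our lower bounds come from the following result.

**Theorem 1.** *There is an absolute integer $b_0\ge2$ with the following property. Let $\lambda$ be a positive integer, and let $R\subseteq P(G,c)$ have size at most $r$. Let $\mathcal F$ be the set of colorings $\Phi$ for which some $y\in R$ satisfies $y\ge(1-1/(b_0\lambda^2))\chi^\Phi$. Then*

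$$|\mathcal F|^{1/m}\ \le\ (M/m)^3\,M^{21/\lambda}\,(2\lambda n\log r)^{O(1)}.$$

The proof uses three lemmas. The first finds a dense set of options on which a large family $\mathcal F$ realizes every small partial coloring. The second finds a prescribed subdivided graph among the conflicts of any dense set. The third transfers hardness to the subdivision.

Lemma 1 is in the spirit of the probabilistic container lemma of Campos and Samotij (2024). Its first step is the conditioning argument of correlation rounding (see Raghavendra and Tan 2012).

We also need the inequality of Janson (1990). Let $B$ be a random subset of a finite set, with independent membership, and give the nonempty subsets $A$ weights $\omega_A\ge0$. Put

$$\mu:=\sum_A\omega_A\Pr[A\subseteq B],\qquad \sigma:=\sum_{A\cap A'\neq\varnothing}\omega_A\omega_{A'}\Pr[A\cup A'\subseteq B],$$

where the second sum is over ordered pairs, including $A=A'$. If $\mu>0$, the probability that $B$ contains no set of positive weight is at most $\exp(-\mu^2/(2\sigma))$. The weighted form follows from the usual one by repeating sets, scaling, and continuity.

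**Lemma 1.** *Let $\mathcal F$ be a nonempty set of colorings, let $D:=|\mathcal F|^{1/m}$, and let $t$ be a positive integer. There is a nonempty set $T$ of options of density at least*

$$\frac{m}{M}\cdot\frac{D^{1/3}}{2^{14}t^4n^5}$$

*such that every partial coloring $S\subseteq T$ with $|S|\le t$ is contained in a member of $\mathcal F$.*

**Proof.** Call a set of options *extendable* if it is contained in a member of $\mathcal F$. If the stated density is at most $1/3$, a single extendable option will do. Otherwise, since $m\le M$ and $D\le c\le M$, we have $D\ge16$ and $m\ge2^{12}t^4n^5$. Put

$$L:=64t^2n^3,\qquad \ell:=\lfloor m/(nL)\rfloor\ge64t^2n,\qquad K:=mD/16 .$$

*Step 1: Passing to independent options.* Choose $\Phi\in\mathcal F$ and edges $e_1,e_2,\dots$ uniformly and independently, and let $X_i:=(e_i,\Phi(e_i))$. With $\mathbf H$ denoting entropy, put $\alpha_i:=\mathbf H(X_{i+1}\mid X_1,\dots,X_i)$. The $X_i$ are exchangeable, so the $\alpha_i$ are nonincreasing. They lie between $\log m$ and $\log m+n$. Hence $\alpha_{j\ell}-\alpha_{(j+1)\ell}\le n/L$ for some $0\le j<L$.

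Let $Y:=(X_1,\dots,X_{j\ell})$. Given $Y$, each of the next $\ell$ terms has the same law $\nu_Y$. Let $\kappa_Y$ be the relative entropy of their joint conditional law with respect to the product law $\nu_Y^{\ell}$. Then

$$\mathbb E\,\kappa_Y=\sum_{i=j\ell}^{(j+1)\ell-1}(\alpha_{j\ell}-\alpha_i)\le \frac{\ell n}{L}.$$

The edges in $Y$ are independent of $\Phi$, and its colors carry at most $L\ell n\le m$ bits. Therefore

$$\mathbb E\,\mathbf H(\nu_Y)=\log m+\frac1m\sum_e\mathbf H(\Phi(e)\mid Y)\ge\log m+\frac{\mathbf H(\Phi\mid Y)}m\ge\log(mD)-1 .$$

So we can fix a value of $Y$, and drop the subscript, such that $\mathbf H(\nu)-L\kappa/(\ell n)\ge\log(mD)-2$. As $\kappa\ge0$ and $\mathbf H(\nu)\le\log m+n$, this gives

$$\mathbf H(\nu)\ge\log K+2,\qquad \kappa\le\ell n^2/L. \tag{2}$$

The joint conditional law is supported on extendable tuples. By Jensen's inequality, $\ell$ independent samples from $\nu$ are therefore extendable with probability at least $2^{-\kappa}$.

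Now draw a Poisson number of samples, with mean $\ell/2$. With probability at least $1/2$, there are at most $\ell$ of them. The options occur independently, and since $\nu(o)\le1/m$, option $o$ occurs with probability

$$1-\exp(-\ell\nu(o)/2)\ \ge\ p_o:=\ell\nu(o)/4 .$$

Let $B$ contain each option $o$ independently with probability $p_o$. Subsets of extendable sets are extendable, so

$$\Pr[B\text{ is extendable}]\ge2^{-1-\ell n^2/L}. \tag{3}$$

*Step 2: Sampling slots.* Let $T_0:=\{o\colon0<\nu(o)\le1/K\}$ and $\beta:=\nu(T_0)$. Then

$$\mathbf H(\nu)\le(1-\beta)\log K+\beta\log(mc/\beta)\le\log K+\beta n+1,$$

so $\beta\ge1/n$ by (2). Define $q$ by $q^3=\ell/(4tK)$, and note that $q\le D^{-1/3}$. Independently, declare each slot *live* with probability $q$, and mark each $o\in T_0$ with probability $K\nu(o)$. Let $T_1$ consist of the marked options whose three slots are live. Write $p_S:=\prod_{o\in S}p_o$. For every partial coloring $S\subseteq T_0$, disjointness gives

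$$\Pr[S\subseteq T_1]=t^{-|S|}p_S. \tag{4}$$

In particular, $\mathbb E|T_1|=\beta\ell/(4t)\ge\ell/(4tn)$.

*Step 3: Deleting obstructions.* Call a partial coloring *bad* if it has at most $t$ options and is not extendable. By any fixed rule, choose a maximal family $\mathcal A$ of bad subsets of $T_1$, no two of which share an option. Then $T:=T_1\setminus\bigcup\mathcal A$ has no bad subset.

Put $w_A:=\Pr[A\in\mathcal A]$. A nonempty set $S$ lies in at most one member of $\mathcal A$, so $\sum_{A\supseteq S}w_A\le\Pr[S\subseteq T_1]$. Apply Janson's inequality to $B$, with weights $w_A/p_A$ on the sets having $w_A>0$. Then $\mu=\mathbb E|\mathcal A|$, and by (4),

$$\sigma=\sum_{A\cap A'\ne\varnothing}\frac{w_Aw_{A'}}{p_{A\cap A'}}\le\sum_Aw_A\sum_{\varnothing\ne S\subseteq A}t^{-|S|}\le\big((1+1/t)^t-1\big)\mu\le2\mu .$$

Thus $B$ is extendable with probability at most $\exp(-\mu/4)$. Comparing with (3) gives $\mu\le4+4\ell n^2/L\le\ell/(8t^2n)$. Hence

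$$\mathbb E|T|\ge\mathbb E|T_1|-t\mu\ge\ell/(8tn).$$

All slots of $T$ are live, so $\mathbb E|\bigcup T|\le qM$. Some outcome therefore has $T\neq\varnothing$ and density at least $\ell/(8tnqM)$. The result follows from $q\le D^{-1/3}$ and $\ell\ge m/(128t^2n^4)$. □

A *$\lambda$-subdivision* of a graph is obtained by inserting into each edge an even number, at most $20\lambda^2$, of new vertices. Small subdivisions in dense graphs go back to Kostochka and Pyber (1988). The extremal choice that begins the next proof is adapted from Tomon (2024).

**Lemma 2.** *Let $\lambda$ be a positive integer, and let $J$ be a graph with $h$ vertices and maximum degree at most three. Every set $T$ of options of density at least $2^{24}(h\lambda)^3M^{7/\lambda}$ has a subset $\Gamma$ whose conflict graph is a $\lambda$-subdivision of $J$. In particular, $|\Gamma|\le31h\lambda^2$.*

**Proof.** Let $T[U]$ be the set of options of $T$ contained in a set $U$ of slots. Choose $U\neq\varnothing$ to maximize $|T[U]|/|U|^{1+1/\lambda}$, and discard all options outside $T[U]$. Put

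$$\rho:=|T[U]|/|U|,\qquad s:=\lceil96hM^{3/\lambda}\rceil,\qquad w:=126h\lambda^2.$$

The choice of $U$ gives $\rho\ge2^{24}(h\lambda)^3M^{6/\lambda}\ge10\lambda s^2w$, as well as

$$|T[Y]|\le\rho|U|\,(|Y|/|U|)^{1+1/\lambda}\qquad\text{for all }Y\subseteq U. \tag{5}$$

Taking $Y=U\setminus X$ shows that every $X\subseteq U$ meets at least $\rho|X|$ options.

*Step 1: Expansion.* Let $W\subseteq U$ with $|W|\le\rho/(2\lambda)$, and let $u\in U\setminus W$. Put $X_0:=\{u\}$. Obtain $X_{j+1}$ from $X_j$ by adding the slots of all options that meet $X_j$ and avoid $W$. Two slots lie in at most one option, so at most $|X_j||W|$ options meet both $X_j$ and $W$. With $\xi_j:=|X_j|/|U|$, inequality (5) yields

$$\xi_{j+1}^{1+1/\lambda}\ge\big(1-1/(2\lambda)\big)\xi_j\ge2^{-1/\lambda}\xi_j .$$

Thus $(2\xi_{j+1})^{1+1/\lambda}\ge2\xi_j$. Since $2\xi_0\ge1/M$ and $(1+1/\lambda)^{\lambda^2}\ge\lambda$, we get

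$$|X_{\lambda^2}|\ge\tfrac12M^{-1/\lambda}|U|. \tag{6}$$

*Step 2: Terminals.* A *path* between distinct slots $u,u'$ is a sequence of distinct options, two of which intersect exactly when they are consecutive, such that $u$ lies in the first option and no other, and $u'$ lies in the last and no other. Its *length* is the number of options. Any sequence of consecutively intersecting options from $u$ to $u'$ can be shortened to a path. Call $u,u'$ *linked* if, for every set of at most $w$ other slots, some path between them of length at most $2\lambda^2$ avoids that set.

Every slot lies in at least $\rho\ge3s$ options, and these pairwise share only that slot. So we can greedily choose $s$ disjoint options. Order the slots of each such option $g$ as $g^1,g^2,g^3$. For every pair of these $3s$ slots that is not linked, choose a set of at most $w$ other slots that shows this. The union $W_0$ of these witness sets has at most $5s^2w\le\rho/(2\lambda)$ elements.

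For each of the $3s$ slots $u$, let $X(u)$ be the set $X_{\lambda^2}$ of Step 1, computed with $W=W_0\setminus\{u\}$. If $u\ne u'$ and $X(u)$ meets $X(u')$, then some path of length at most $2\lambda^2$ between them avoids $W_0\setminus\{u,u'\}$. It would avoid their witness set if they had one, so they are linked.

Choose $x_1,x_2,x_3\in U$ uniformly and independently. By (6), each of our $s$ options $g$ satisfies $x_i\in X(g^i)$ for all three $i$ with probability at least $M^{-3/\lambda}/8$. For some outcome, at least $12h$ options do so. Call $12h$ of them *terminals*. For distinct terminals $f,g$ and every $i$, the slots $f^i$ and $g^i$ are linked.

*Step 3: Routing with parity.* Assign $h$ terminals to the vertices of $J$, and keep the others as spares. Assign to each edge of $J$ one slot from each of its two end terminals, using no slot twice.

To *join* slots $f^i$ and $g^j$ of distinct terminals, take an unused spare $a$. Choose paths of length at most $2\lambda^2$ from $f^i$ to $a^i$ and from $a^j$ to $g^j$. Apart from its two ends, each must avoid the slots of all terminals and of all paths chosen earlier. Concatenate them, inserting $a$ if $i\ne j$. The result is a path of length at most $4\lambda^2+1$.

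Consider an edge of $J$, with assigned slots $u,u'$. Take two unused spares $f,g$, and join each of $f^1,f^2,f^3$ to $g^1$. Two of these three paths, say those from $f^i$ and $f^j$, have lengths of the same parity. Together they form a path of even length from $f^i$ to $f^j$. The option $f$ alone is a path of odd length between the same slots. Now join $u$ to $f^i$ and $f^j$ to $u'$. One of the two middle pieces completes a path from $u$ to $u'$ of even length at most $4(4\lambda^2+1)\le20\lambda^2$. Keep that path.

There are at most $3h/2$ edges, and each uses seven spares and ten paths of length at most $2\lambda^2$. So the $11h$ spares suffice. Moreover, at most $36h+15h\cdot6\lambda^2\le w$ slots ever have to be avoided, so all the required paths exist.

Let $\Gamma$ consist of the $h$ assigned terminals and the options of the kept paths. Different kept paths share no slot, and each meets the assigned terminals only in its two ends. Hence $\Gamma$ has the required conflict graph. □

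The next lemma is an approximate form of the subdivision argument of Poljak (1974). Let $F$ be a graph with $h$ vertices and maximum degree at most $\Delta_0$, where $\Delta_0\ge1$. Replace each vertex $v$ by a path $v_1,\dots,v_{2\Delta_0}$, and attach the edges of $F$ at $v$ to distinct even-numbered vertices of this path. The resulting graph $J(F)$ has $2\Delta_0h$ vertices and maximum degree at most three.

**Lemma 3.** *Let $J'$ be a $\lambda$-subdivision of $J(F)$, and put $b_0:=62\Delta_0(\Delta_0+1)$. There is an affine map $\varphi\colon[0,1]^{V(F)}\to[0,1]^{V(J')}$ such that*

(i) *$\varphi$ maps characteristic vectors of stable sets to characteristic vectors of stable sets;*

(ii) *if $0\le\eta<1$ and $(1-\eta)\varphi(x)\in\operatorname{STAB}(J')$, then $x\in(1+b_0\lambda^2\eta)\operatorname{STAB}(F)$.*

**Proof.** For each edge $uv$ of $F$, assign all vertices inserted into it to one of $u$ and $v$. The subdivided path of $v$, together with the vertices assigned to $v$, forms a tree $B_v$ with at most $b:=62\Delta_0\lambda^2$ vertices. Call a vertex of $B_v$ *positive* if its distance from $v_2$ in $B_v$ is even. The trees partition $V(J')$. The remaining edges of $J'$ correspond to the edges $uv$ of $F$, and each joins a positive vertex of $B_u$ to a positive vertex of $B_v$. Let $\varphi(x)$ equal $x_v$ on the positive vertices of $B_v$ and $1-x_v$ on the others. Then (i) holds.

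For (ii), write $(1-\eta)\varphi(x)$ as the expected characteristic vector of a random stable set $I$ of $J'$. Each tree edge has an end in $I$ with probability exactly $1-\eta$. If $v_2\in I$ and every edge of $B_v$ has an end in $I$, then $I$ contains all positive vertices of $B_v$. The latter event thus has probability at least $(1-\eta)x_v-(b-1)\eta\ge x_v-b\eta$. The vertices $v$ for which it occurs form a stable set of $F$. So $0\le x\le x'+b\eta\mathbf 1$ for some $x'\in\operatorname{STAB}(F)$. A greedy vertex coloring shows that $\mathbf 1\in(\Delta_0+1)\operatorname{STAB}(F)$, and (ii) follows because $\operatorname{STAB}(F)$ is down-closed. □

Our hard graphs come from a recent preprint. The following is Main Theorem 4 of Pelleriti and Pokutta (2026) at factor two, in geometric form.

**Theorem A.** *There are constants $\gamma>0$ and $\Delta_0$ such that, for every sufficiently large $h$, some graph $F$ with $h$ vertices and maximum degree at most $\Delta_0$ has the following property. No convex set $R'$ with $\operatorname{STAB}(F)\subseteq R'\subseteq2\operatorname{STAB}(F)$ has size less than $2^{\gamma h}$.*

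**Proof (Theorem 1).** We may assume that $\mathcal F\neq\varnothing$. Take $\Delta_0$ from Theorem A and $b_0$ from Lemma 3, and put $\eta:=1/(b_0\lambda^2)$. Choose $h=O(\lambda\log r)$ large enough that Theorem A provides a graph $F$ and that

$$2^{\gamma h}>r+t+2h,\qquad\text{where }t:=62\Delta_0h\lambda^2 .$$

Apply Lemma 1 to $\mathcal F$ and $t$ to get $T$. We claim that $T$ has density less than $2^{24}(2\Delta_0h\lambda)^3M^{7/\lambda}$. Comparing this with the lower bound of Lemma 1 and cubing then proves the theorem.

If the claim fails, Lemma 2 gives $\Gamma\subseteq T$, with $|\Gamma|\le t$, whose conflict graph $J'$ is a $\lambda$-subdivision of $J(F)$. With $\varphi$ as in Lemma 3, the convex set

$$R':=\{x\in[0,1]^{V(F)}\colon (1-\eta)\varphi(x)\le y|_\Gamma\text{ for some }y\in R\}$$

has size at most $r+t+2h$.

Let $x$ be the characteristic vector of a stable set of $F$. Then $\varphi(x)$ represents a partial coloring in $T$ with at most $t$ options. It is contained in some $\Phi\in\mathcal F$, and the definition of $\mathcal F$ gives $x\in R'$. Hence $\operatorname{STAB}(F)\subseteq R'$.

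Conversely, $y|_\Gamma\in\operatorname{STAB}(J')$ for all $y\in P(G,c)$. So every $x\in R'$ has $(1-\eta)\varphi(x)\in\operatorname{STAB}(J')$, and Lemma 3 gives $R'\subseteq2\operatorname{STAB}(F)$. This contradicts Theorem A. □

## 3. 0/1 Formulations

To apply Theorem 1, we need to know that there are many colorings.

**Lemma 4.** *Let $G$ be $\Delta$-regular. If $c=2\Delta$, or if $G$ is bipartite and $c=\Delta$, then there are at least $(\Delta/8)^m$ colorings.*

**Proof.** Put $N:=|V(G)|/2$, so that $m=\Delta N$. If $c=2\Delta$, color the edges in a fixed order. When edge $uv$ is reached, let $i$ and $j$ be the numbers of uncolored edges at $u$ and $v$, counting $uv$. At least $i+j\ge\sqrt{ij}$ colors are available. The product of these bounds is $(\Delta!)^N\ge(\Delta/\mathrm e)^m$.

In the bipartite case, the permanent bound of Egorychev (1981) and Falikman (1981) shows that an $i$-regular spanning subgraph has at least $i^NN!/N^N\ge(i/\mathrm e)^N$ perfect matchings. Choosing the color classes one at a time gives at least $(\Delta!/\mathrm e^\Delta)^N\ge(\Delta/\mathrm e^2)^m$ colorings. □

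**Theorem 2.** *If $(G,c)$ is admissible, then every 0/1 formulation of $P(G,c)$ of size $r$ has at least*

$$m\log\Delta-O(m\log\log(rm))$$

*integer variables.*

**Proof.** Forbidding colors defines a face of $P(G,c)$. Adding the corresponding equations $y_{ea}=0$ to a formulation gives a formulation of this face with the same $r$ and $k$. So we may assume that $c$ is as in Lemma 4, and then $M\le5m$.

Each $\chi^\Phi$ is a vertex of $P(G,c)$, so it lies in a fiber. By Theorem 1 with $\lambda=\lceil\log M\rceil$, a fiber contains at most $(\log(rm))^{O(m)}$ of these vertices. Hence $2^k(\log(rm))^{O(m)}\ge(\Delta/8)^m$. □

For linear formulations, Theorem 2 does not depend on Theorem A. It uses only colorings that lie in a fiber, so the proof of Theorem 1 can be run with $\eta=0$, which gives $R'=\operatorname{STAB}(F)$. We can then take $h=O((\lambda\log r)^2)$ and use the bounded-degree graphs of Göös et al. (2018), whose stable set polytopes require $2^{\Omega(h/\log h)}$ inequalities in every linear extension.

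Regularity served only to count colorings and to bound $M/m$. For any graph with $Z\ge1$ colorings, the same argument gives

$$k\ge\log Z-3m\log(M/m)-O(m\log\log(rM)).$$

**Example 1.** Consider the acyclic digraph with nodes $(a,E')$, for $0\le a\le c$ and $E'\subseteq E(G)$. It has an arc from $(a,E')$ to $(a+1,E'')$ whenever $E'\subseteq E''$ and $E''\setminus E'$ is a matching. The paths from $(0,\varnothing)$ to $(c,E(G))$ correspond to colorings, so the unit flow polytope shows that $P(G,c)$ has size at most $c\,3^m$.

Apply this to each component of a disjoint union of copies of $K_{\Delta,\Delta}$, with $c=\Delta$. We get a formulation with $k=0$ and $r\le m3^{\Delta^2}$. For a single copy, $\log\log(rm)=O(\log\Delta)$, so the error term of Theorem 2 cannot be replaced by $o(m\log\log(rm))$. For $\Delta\le\sqrt{\log m}$, the size is polynomial, so a bound valid for all regular graphs can be nontrivial only when $\Delta$ exceeds a power of $\log m$.

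## 4. General Integer Formulations

With general integer variables there is no bound on the number of fibers, and each coloring could have a fiber to itself. We show that some fiber must nevertheless come close to many colorings.

**Theorem 3.** *There is an absolute constant $b_1$ such that the following holds. If $(G,c)$ is admissible and $\Delta\ge(\log(rm))^{b_1}$, then every formulation of $P(G,c)$ of size $r$ has at least*

$$\frac{m\log\Delta}{b_1\log(2\log m/\log\Delta)}$$

*integer variables.*

The denominator is bounded when $\Delta\ge m^{\Omega(1)}$. In particular, for some constant $\varepsilon>0$, formulations of the Latin square polytope of size at most $2^{c^\varepsilon}$ need $\Omega(c^2\log c)$ integer variables.

The proof uses two lemmas. The first is a variant of an inequality of Milman and Pajor (2000). We combine an entropy argument of the kind used by Huang et al. (2022) with an exponential tilt, as in Klartag (2006).

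**Lemma 5.** *Let $K\subseteq\mathbb R^d$ be a convex body with $0$ in its interior. There is a $\xi\in\mathbb R^d$ such that*

$$\operatorname{vol}\{x\in K\colon\langle\xi,x\rangle\ge0\}\le2^d\operatorname{vol}(K\cap-K).$$

**Proof.** The integral $\int_K\exp\langle\xi,x\rangle\,dx$ tends to infinity with $\|\xi\|$. Let $\xi$ minimize it, and let $I$ be the minimum. Then $I$ is at least the volume on the left-hand side. By stationarity, the probability density $f(x):=I^{-1}\exp\langle\xi,x\rangle$ on $K$ has mean zero.

Let $g$ be the density of the average of two independent samples from $f$. It is supported on $K$, has mean zero, and is log-concave because convolution preserves log-concavity. Jensen's inequality and the nonnegativity of relative entropy give

$$\ln g(0)\ge\int g\ln g\ge\int g\ln f=-\ln I.$$

On the other hand, $g(0)=2^d\int f(x)f(-x)\,dx=2^d\operatorname{vol}(K\cap-K)/I^2$. Hence $I\le2^d\operatorname{vol}(K\cap-K)$. □

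The second lemma uses the theorem of Doignon (1973): finitely many convex sets in $\mathbb R^k$ have a common integer point if every $2^k$ or fewer of them do. We use it to find an integer centerpoint, as in Basu and Oertel (2017). Passing to a residue class is also a step in the algorithms of Dadush et al. (2023).

**Lemma 6.** *Let $(z_i)_{i\in\mathcal I}$ be a finite nonempty family in $\mathbb Z^k$, and let $p\ge2$ be an integer. There is a $z\in\mathbb Z^k$ such that*

$$z\in(1-1/p)z_i+(1/p)\operatorname{conv}\{z_j\colon j\in\mathcal I\}$$

*for at least $(4p)^{-2k}|\mathcal I|$ indices $i$.*

**Proof.** We may assume that $k\ge1$. Choose $\mathcal I_1\subseteq\mathcal I$, with $|\mathcal I_1|\ge p^{-k}|\mathcal I|$, whose points lie in one coset of $p\mathbb Z^k$. Consider the convex hulls of the subfamilies that contain more than a fraction $1-2^{-k}$ of $\mathcal I_1$. Any $2^k$ of these subfamilies share an index. By Doignon's theorem, all of the hulls share a point of the coset.

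The statement is invariant under integer translation, so we may assume that this point is $0$. Then $z_i\in p\mathbb Z^k$ for $i\in\mathcal I_1$. Moreover, every linear function is nonnegative at $z_i$ for at least $2^{-k}|\mathcal I_1|$ indices $i\in\mathcal I_1$. Otherwise, the points where it is negative would give one of the above hulls, and that hull would miss $0$.

Let $K$ be the smallest face of $\operatorname{conv}\{z_i\colon i\in\mathcal I_1\}$ that contains $0$. Let $\xi_0$ define a linear function that vanishes on $K$ and is negative at the other points of this family. Apply the preceding observation to $\xi_0+\epsilon\xi$, with $\epsilon>0$ small. It shows that, for every $\xi$, the set

$$K^+:=\{x\in K\colon\langle\xi,x\rangle\ge0\}$$

contains $z_i$ for at least $(2p)^{-k}|\mathcal I|$ indices $i\in\mathcal I_1$. If $K=\{0\}$, take $z=0$. Otherwise, work in the span of $K$, of dimension $d\le k$, where $0$ is interior to $K$. Choose $\xi$ by Lemma 5.

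Put $K_0:=K\cap-K$ and $\theta:=1/(p-1)$. Among the points $z_i\in K^+$ with $i\in\mathcal I_1$, choose a maximal set $Y$ whose pairwise differences lie outside $\theta K_0$. The sets $u+(\theta/2)K_0$, for $u\in Y$, are disjoint subsets of $(1+\theta/2)K$. Since $K_0$ is symmetric, at least half the volume of each lies in $(1+\theta/2)K^+$. By Lemma 5,

$$|Y|\le2(1+2/\theta)^d\,2^d\le2(4p)^k .$$

By maximality and averaging, some $u\in Y$ satisfies $u-z_i\in\theta K$ for at least $(4p)^{-2k}|\mathcal I|$ indices $i$. The point $z:=(1-1/p)u$ is integer because $u\in p\mathbb Z^k$. For each of those indices, $z-(1-1/p)z_i\in(1/p)K$, as required. □

**Proof (Theorem 3).** As in the proof of Theorem 2, we may assume that $c$ is as in Lemma 4 and that $M\le5m$. Put

$$\lambda:=\lceil168\log M/\log\Delta\rceil,\qquad p:=b_0\lambda^2 .$$

For each coloring $\Phi$, choose $z_\Phi\in\mathbb Z^k$ with $(\chi^\Phi,z_\Phi)\in\mathcal R$. Lemma 6 gives an integer point $z$ and a set $\mathcal F$ of at least $(4p)^{-2k}(\Delta/8)^m$ colorings. For each $\Phi\in\mathcal F$, there are convex weights $\omega_\Psi$ on the colorings such that $z=(1-1/p)z_\Phi+(1/p)\sum_\Psi\omega_\Psi z_\Psi$. Since $\mathcal R$ is convex, the fiber $\mathcal R(z)$ contains

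$$(1-1/p)\chi^\Phi+(1/p)\sum_\Psi\omega_\Psi\chi^\Psi\ \ge\ (1-1/p)\chi^\Phi .$$

Theorem 1, applied to this one fiber, gives $|\mathcal F|^{1/m}\le\Delta^{1/8}(\log(rm))^{O(1)}$. Therefore, if $b_1$ is large enough,

$$2k\log(4p)\ \ge\ m\left(\tfrac78\log\Delta-O(\log\log(rm))\right)\ \ge\ \tfrac12m\log\Delta .$$

Finally, $\log(4p)=O(\log(2\log m/\log\Delta))$. □

## 5. A Formulation for Many Colors

When $c$ is much larger than $\Delta$, there is a gap between Theorem 2 and the $mn$ variables of (1). We close it by encoding, for each edge, a list that separates its color from those of its neighbors. The idea comes from color coding (Alon et al. 1995), which Kaibel et al. (2012) applied to extended formulations.

**Proposition 1.** *For every graph $G$ of maximum degree $\Delta$, the polytope $P(G,c)$ has a linear 0/1 formulation of size polynomial in $m$ and $c$ with at most $m\log\Delta+O(m\log\log(4m)+\log n)$ integer variables.*

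**Proof.** A list $L\subseteq C$ *isolates* an edge $e$ in a coloring if it contains the color of $e$ and the color of no adjacent edge. A random list, containing each color independently with probability $1/(2\Delta)$, does so with probability at least

$$\frac1{2\Delta}\Big(1-\frac1{2\Delta}\Big)^{2\Delta-2}\ge\frac1{6\Delta}.$$

Choose independent random lists $L_{ij}$, for $0\le i\le mn$ and $0\le j<s:=\lceil6\Delta\ln(2m)\rceil$. Given a coloring and an index $i$, with probability at least $1/2$ every edge is isolated by some $L_{ij}$. There are at most $2^{mn}$ colorings, so we can fix the lists such that every coloring has an index $i$ with this property.

Use a 0/1 vector $x_0$ of length $\lceil\log(mn+1)\rceil$ and, for each edge $e$, a 0/1 vector $x_e$ of length $\lceil\log s\rceil$. With continuous variables $\theta,u,y\ge0$, impose

$$\sum_{i,j}\theta_{eij}=1,\qquad(x_0,x_e)=\sum_{i,j}\theta_{eij}\big(\operatorname{bits}(i),\operatorname{bits}(j)\big),\qquad u_{ea}=\sum_{i,j\colon a\in L_{ij}}\theta_{eij},$$

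$$\sum_ay_{ea}=1,\qquad y_{ea}\le u_{ea},\qquad y_{ea}\le1-u_{fa}\quad\text{for $f$ adjacent to $e$}.$$

As in (1), the 0/1 variables select one list per edge, and $u_e$ is its characteristic vector. A nonempty fiber is a product of simplices, one per edge, in which adjacent edges have disjoint sets of permitted colors. All of its vertices are therefore colorings. By the choice of the lists, every coloring lies in some fiber. □

**Corollary 1.** *Fix a sufficiently large constant $b$. For admissible $(G,c)$, the least number of integer variables in a 0/1 formulation of $P(G,c)$ of size at most $(mc)^b$ is*

$$m\log\Delta\pm O(m\log\log(mc)),$$

*where the implied constant depends only on $b$.*

**Proof.** Combine Theorem 2 and Proposition 1. □

Two questions remain open. We do not know whether general integer variables can save a constant factor over 0/1 variables, even for Latin squares. Nor do we know whether $Q_n(G)$, where the costs must be linear in the bits, needs as many integer variables as $P(G,2^n)$.

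## References

Alon, N., R. Yuster, U. Zwick. 1995. Color-coding. *J. ACM* **42** 844–856.

Basu, A., T. Oertel. 2017. Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.* **27** 866–889.

Campos, M., W. Samotij. 2024. Towards an optimal hypergraph container lemma. arXiv:2408.06617.

Cevallos, A., S. Weltge, R. Zenklusen. 2018. Lifting linear extension complexity bounds to the mixed-integer setting. *Proc. SODA 2018*. arXiv:1712.02176.

Dadush, D., F. Eisenbrand, T. Rothvoss. 2023. From approximate to exact integer programming. *Proc. IPCO 2023*.

Doignon, J.-P. 1973. Convexity in cristallographical lattices. *J. Geom.* **3** 71–85.

Egorychev, G. P. 1981. The solution of van der Waerden's problem for permanents. *Adv. Math.* **42** 299–305.

Falikman, D. I. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes* **29** 475–479.

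Göös, M., R. Jain, T. Watson. 2018. Extension complexity of independent set polytopes. *SIAM J. Comput.* **47** 241–269.

Hildebrand, R., R. Weismantel, R. Zenklusen. 2017. Extension complexity lower bounds for mixed-integer extended formulations. *Proc. SODA 2017*. arXiv:1611.00707.

Huang, H., B. A. Slomka, T. Tkocz, B.-H. Vritsiou. 2022. Improved bounds for Hadwiger's covering problem via thin-shell estimates. *J. Eur. Math. Soc.* **24** 1431–1448.

Janson, S. 1990. Poisson approximation for large deviations. *Random Structures Algorithms* **1** 221–229.

Kaibel, V., K. Pashkovich, D. O. Theis. 2012. Symmetry matters for sizes of extended formulations. *SIAM J. Discrete Math.* **26** 1361–1382.

Klartag, B. 2006. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16** 1274–1290.

Kostochka, A., L. Pyber. 1988. Small topological complete subgraphs of "dense" graphs. *Combinatorica* **8** 83–86.

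Lee, J. 2002. All-different polytopes. *J. Combin. Optim.* **6** 335–352.

Lee, J., F. Margot. 2007. On a binary-encoded ILP coloring formulation. *INFORMS J. Comput.* **19** 406–415.

Lubin, M., J. P. Vielma, I. Zadik. 2022. Mixed-integer convex representability. *Math. Oper. Res.* **47** 720–749.

Milman, V. D., A. Pajor. 2000. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* **152** 314–335.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Poljak, S. 1974. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* **15** 307–309.

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA 2012*.

Schade, J., M. Sinha, S. Weltge. 2023. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711.

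Tomon, I. 2024. Robust (rainbow) subdivisions and simplicial cycles. *Adv. Combin.* 2024:1.
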